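# A Short Complexity Proof for MoSSP in Nonconvex Constrained DC-Regularized Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

MoSSP is a single-loop stochastic penalty method for problems with nonconvex equality constraints and a nonsmooth difference-of-convex (DC) regularizer. Li, Cui and Wang (2026) proved that it reaches a stochastic $\varepsilon$-KKT point in $\mathcal O(\varepsilon^{-4})$ oracle calls with Polyak momentum, and in $\mathcal O(\varepsilon^{-3})$ calls with recursive momentum. We give one short, self-contained proof of both theorems that uses neither Moreau envelopes nor a potential function. The DC term is handled by a single summation by parts. The two gradient errors solve the same linear recursion, and the rates differ because one input is bounded by the triangle inequality and the other by Pythagoras' theorem.

## 1. Introduction

We study the constrained stochastic problem
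$$
\min_{x\in\mathbb R^n}\ F(x):=f(x)+h(x)-g(x)\quad\text{s.t.}\quad c(x)=0. \tag{P}
$$
Here $f=\mathbb E_\xi[\mathbf f(\cdot,\xi)]$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth, while $h$ and $g$ are proper, closed and convex. An algorithm may sample gradients of $f$, evaluate $c$ and its Jacobian, and call the proximal maps of $h$ and $g$ separately.

Li, Cui and Wang (2026) introduced two methods for (P), called MoSSP-P and MoSSP-R. Their main results, Theorems 3.1 and 3.2, bound the oracle complexity of these methods. This paper gives a simpler proof of those results.

### 1.1. Related Work

With exact gradients, MoSSP is Algorithm 1 of Sun and Sun (2023) applied to a quadratic penalty function. Sun and Sun analyze it through a two-variable potential containing the Moreau envelope of $g$. Momentum methods are commonly analyzed by coupling a descent inequality with a recursion for the mean-squared gradient error. This is done by Gao et al. (2024) for Polyak momentum, by Cutkosky and Orabona (2019) and Xu and Xu (2023) for recursive momentum, and by Lu et al. (2024) for penalty methods without a concave term.

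The proof of Li et al. (2026), the only one we know for MoSSP, combines these two approaches in twelve lemmas. It bounds the potential from below and proves approximate descent in each variable. It then derives an error recursion, a coupling argument and a final estimate separately for each momentum rule.

Our proof also borrows several ideas:

- Adding the same quadratic to both DC components is classical (Hiriart-Urruty, 1991).
- Splitting the momentum error into noise and drift follows Cutkosky and Mehta (2020), and our two estimates for geometric sums are standard.
- The final absorption step is a small-gain argument in the sense of Zames (1966).
- The KKT residual and the passage from criticality to feasibility are those of Li et al. (2026).

Everything we use beyond textbook facts is proved below. The simplification has three parts.

▸ **Summation by parts in place of a potential.** Up to the gradient step, the auxiliary iterate is a subgradient of both regularized DC components. Subtracting the two subgradient inequalities and summing by parts gives a bound in terms of the penalized objective itself.

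▸ **One error estimate for both methods.** We measure whole sequences in one Hilbert norm. Each momentum rule then enters through a single number $\kappa$, and completing a square replaces both coupling arguments.

▸ **One explicit bound.** A single estimate, under a single stepsize condition, gives both theorems and their corollaries for infeasible starting points.

## 2. Preliminaries

**Notations.** We write $\nabla c$ for the transposed Jacobian and $\operatorname{prox}_{\mu\phi}(z):=\arg\min_x\{\mu\phi(x)+\frac12\|x-z\|^2\}$. For a sequence $a=(a^0,\dots,a^{K-1})$ of square-integrable random vectors, we use the Hilbert norm
$$
\|a\|_K:=\Big(\frac1K\sum_{k=0}^{K-1}\mathbb E\|a^k\|^2\Big)^{1/2}.
$$
If $R$ is uniform on $\{0,\dots,K-1\}$ and independent of $a$, then $\|a\|_K^2=\mathbb E\|a^R\|^2$.

### 2.1. Approximate Solutions

The solution concepts and assumptions are those of Li et al. (2026).

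**Definition 2.1.** Let $\bar x$ be a random point. Suppose there are random $\bar u,\bar y,\bar\lambda$ with
$$
\bar u\in\nabla f(\bar x)+\nabla c(\bar x)\bar\lambda+\partial h(\bar x)-\partial g(\bar y)\quad\text{almost surely} \tag{2.1}
$$
and $\max\{\mathbb E\|\bar u\|^2,\mathbb E\|\bar x-\bar y\|^2\}\le\varepsilon^2$. We call $\bar x$ a *stochastic $\varepsilon$-KKT point* if also $\mathbb E\|c(\bar x)\|^2\le\varepsilon^2$. We call it a *stochastic $\varepsilon$-stationary point* if also $\mathbb E\|\nabla c(\bar x)c(\bar x)\|^2\le\varepsilon^2$.

### 2.2. Main Assumptions

Throughout, $F^*:=\inf_{\mathbb R^n}F>-\infty$.

**Assumption 2.1.** The maps $\nabla f$ and $\nabla c$ are Lipschitz with constants $L_f$ and $L_c$. The norms of $\nabla f$, of $\nabla c$, and of all subgradients of $h$ and $g$ are at most $G$. Also $\|c\|\le C$.

**Assumption 2.2.** For every $x$, the vector $\nabla\mathbf f(x,\xi)$ has mean $\nabla f(x)$, and $\mathbb E\|\nabla\mathbf f(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.

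**Assumption 2.3** (used only for KKT points). For some $\delta>0$, all iterates satisfy $\|\nabla c(x^k)c(x^k)\|\ge\delta\|c(x^k)\|$.

**Assumption 2.4** (used only for MoSSP-R). For all $x,y$, we have $\mathbb E\|\nabla\mathbf f(x,\xi)-\nabla\mathbf f(y,\xi)\|^2\le L_f^2\|x-y\|^2$.

Under Assumption 2.1, $h$ and $g$ are finite and $G$-Lipschitz. Put
$$
Q:=f+\tfrac\rho2\|c\|^2,\qquad F_\rho:=Q+h-g\ \ge F^*.
$$
The gradient $\nabla Q=\nabla f+\rho\,\nabla c\,c$ is Lipschitz with constant $L:=L_f+\rho(G^2+CL_c)$.

## 3. The Algorithms and Their Oracle Complexity

### 3.1. Algorithmic Framework

Fix $K\ge1$, $\rho,\mu>0$, $\alpha,\beta\in(0,1]$ and $x^0=z^0$. Given an estimate $s^k$ of $\nabla f(x^k)$, MoSSP computes, for $k=0,\dots,K-1$,
$$
\begin{aligned}
S^k&=s^k+\rho\nabla c(x^k)c(x^k), & x^{k+1}&=\operatorname{prox}_{\mu h}(z^k-\mu S^k),\\
y^k&=\operatorname{prox}_{\mu g}(z^k), & z^{k+1}&=z^k+\beta(x^{k+1}-y^k).
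\end{aligned}\tag{3.1}
$$
It returns $x^{R+1}$, where $R$ is uniform on $\{0,\dots,K-1\}$ and independent of the samples.

The first estimate $s^0$ averages $b_0$ independent stochastic gradients at $x^0$, with $b_0=1$ for MoSSP-P. For $k\ge1$, a fresh sample $\xi^k$ is drawn and
$$
s^k=\begin{cases}(1-\alpha)s^{k-1}+\alpha\nabla\mathbf f(x^k,\xi^k)&\text{(MoSSP-P)},\\[2pt]
\nabla\mathbf f(x^k,\xi^k)+(1-\alpha)\big(s^{k-1}-\nabla\mathbf f(x^{k-1},\xi^k)\big)&\text{(MoSSP-R)}.\end{cases}\tag{3.2}
$$

The proximal steps give $(z^k-x^{k+1})/\mu-S^k\in\partial h(x^{k+1})$ and $(z^k-y^k)/\mu\in\partial g(y^k)$. Hence
$$
u^{k+1}:=\nabla Q(x^{k+1})-S^k+\frac{y^k-x^{k+1}}{\mu}\ \in\ \nabla Q(x^{k+1})+\partial h(x^{k+1})-\partial g(y^k). \tag{3.3}
$$
Thus (2.1) holds for $(\bar x,\bar y,\bar u,\bar\lambda)=(x^{R+1},y^R,u^{R+1},\rho c(x^{R+1}))$, and we keep this notation. It remains to bound
$$
\mathcal R_K:=\max\big\{\mathbb E\|\bar u\|^2,\ \mathbb E\|\bar x-\bar y\|^2,\ \mathbb E\|\nabla c(\bar x)c(\bar x)\|^2\big\}.
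$$

**Lemma 3.1.** *Let Assumptions 2.1 and 2.2 hold, together with Assumption 2.4 for MoSSP-R. Set $\kappa:=L_f/\alpha$ for MoSSP-P and $\kappa:=L_f/\sqrt\alpha$ for MoSSP-R, and suppose that*
$$
\mu(L+2\kappa)\le\tfrac34. \tag{3.4}
$$
*Define nonnegative numbers $D,\nu,\eta$ by*
$$
D:=F_\rho(x^0)-F^*+\frac{\mu G^2}{2},\qquad \nu^2:=\sigma^2\Big(\alpha+\frac1{\alpha b_0K}\Big),\qquad \eta^2:=\frac{2D}{\mu K}+4\nu^2.
$$
*Then*
$$
\mathbb E\|\bar u\|^2\le\frac{25\eta^2}{\beta},\qquad
\mathbb E\|\bar x-\bar y\|^2\le\frac{\mu^2\eta^2}{\beta},\qquad
\mathbb E\|\nabla c(\bar x)c(\bar x)\|^2\le\frac{(5\eta/\sqrt\beta+3G)^2}{\rho^2}.
$$

All proofs are in Appendix A. In the next two subsections, $\rho_0,\mu_0,\alpha_0>0$ and $\beta\in(0,1]$ do not depend on $K$, and
$$
\bar L:=\max\{L_f,\ L_f/\rho_0+G^2+CL_c\}.
$$
As in Li et al. (2026), the $\mathcal O$-notation treats $F(x^0)-F^*$ as a constant.

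### 3.2. MoSSP-P: Polyak Momentum

**Theorem 3.1** (Li et al., 2026). *Let Assumptions 2.1 and 2.2 hold. Run MoSSP-P with*
$$
\rho=\rho_0K^{1/4},\qquad \mu=\frac{\mu_0}{\bar LK^{1/2}},\qquad \alpha=\frac{\alpha_0\mu_0}{K^{1/2}},
$$
*where $\rho_0\mu_0\le1/4$ and $\alpha_0\ge4L_f/\bar L$. If $\|c(x^0)\|^2=\mathcal O(K^{-1/4})$, then $\mathcal R_K=\mathcal O(K^{-1/2})$. Hence $\mathcal O(\varepsilon^{-4})$ oracle calls yield a stochastic $\varepsilon$-stationary point.*

*If Assumption 2.3 also holds, then $\mathbb E\|c(\bar x)\|^2=\mathcal O(K^{-1/2})$, and $\mathcal O(\varepsilon^{-4})$ calls yield a stochastic $\varepsilon$-KKT point.*

### 3.3. MoSSP-R: Recursive Momentum

**Theorem 3.2** (Li et al., 2026). *Let Assumptions 2.1, 2.2 and 2.4 hold. Run MoSSP-R with*
$$
\rho=\rho_0K^{1/3},\qquad \mu=\frac{\mu_0}{\bar LK^{1/3}},\qquad \alpha=\frac{16\alpha_0\mu_0^2}{K^{2/3}},\qquad b_0=\Theta(K^{1/3}),
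$$
*where $\rho_0\mu_0\le1/4$ and $\alpha_0\ge L_f^2/\bar L^2$. If $\|c(x^0)\|^2=\mathcal O(K^{-1/3})$, then $\mathcal R_K=\mathcal O(K^{-2/3})$. Hence $\mathcal O(\varepsilon^{-3})$ oracle calls yield a stochastic $\varepsilon$-stationary point.*

*If Assumption 2.3 also holds, then $\mathbb E\|c(\bar x)\|^2=\mathcal O(K^{-2/3})$, and $\mathcal O(\varepsilon^{-3})$ calls yield a stochastic $\varepsilon$-KKT point.*

**Remark 3.1.** Li et al. specify their admissible constants in their Appendices C.4.1 and C.5, and the ranges above contain theirs.

- For both methods they require $\mu_0\le1/(4\rho_0)$.
- For MoSSP-P they take $\alpha_0=2\gamma/\bar L$ with $\gamma\ge\max\{1,8L_f^2\}\ge\sqrt8L_f$. This implies $\alpha_0\ge4L_f/\bar L$.
- For MoSSP-R they require $\alpha_0\ge2L_f^2/\bar L^2$.

**Corollary 3.1** (Li et al., 2026, Corollaries 3.1 and 3.2). *Drop the hypothesis on $c(x^0)$ and keep the constants. The two complexity bounds become:*

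1. *$\mathcal O(\varepsilon^{-5})$ for MoSSP-P, when the powers of $K$ in $(\rho,\mu,\alpha)$ are $(\frac15,-\frac25,-\frac25)$;*
2. *$\mathcal O(\varepsilon^{-4})$ for MoSSP-R, when these powers are $(\frac14,-\frac14,-\frac12)$, even with $b_0=1$.*

## 4. Conclusion and Discussion

Both complexity theorems follow from two inequalities over the whole run. The first bounds the steps by the gradient errors, and the second bounds the gradient errors by the steps. Condition (3.4) allows one to be absorbed into the other. It asks for $\alpha$ of order at least $\mu$ with Polyak momentum, but only $\mu^2$ with recursive momentum, which accounts for the two rates.

Lemma 3.1 also sharpens one of the stated estimates. The quantity $\mathbb E\|\bar x-\bar y\|^2$ is $\mathcal O(K^{-3/2})$ in Theorem 3.1 and $\mathcal O(K^{-4/3})$ in Theorem 3.2.

Our argument keeps the parameters fixed during a run, as both theorems do. Some intermediate lemmas of Li et al. allow varying parameters, and we do not treat that case.

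## Appendix A. Proofs of the Complexity Results

For $0\le k<K$, write
$$
d^k:=x^{k+1}-x^k,\qquad r^k:=x^{k+1}-y^k,\qquad e^k:=s^k-\nabla f(x^k)=S^k-\nabla Q(x^k).
$$
These vectors are square-integrable by induction, because the maps in (3.1) are Lipschitz and each stochastic gradient has second moment at most $G^2+\sigma^2$. Unmarked sums run over $0\le k<K$.

### A.1. Common Auxiliary Lemmas

The first lemma holds for any gradient estimator. An inequality of this kind also follows by telescoping the potential of Sun and Sun (2023). We derive it directly.

**Lemma A.1.** *Under Assumption 2.1, every run of (3.1) satisfies*
$$
(1-\mu L)\sum\|d^k\|^2+\beta\sum\|r^k\|^2\le2\mu D-2\mu\sum\langle e^k,d^k\rangle .
$$

*Proof.* Translate coordinates so that $x^0=z^0=0$. The algorithm does not define $y^K$, so we may set $y^K:=x^K$. Put $q^k:=y^{k+1}-y^k$.

The functions $\hat h:=\mu h+\frac12\|\cdot\|^2$ and $\hat g:=\mu g+\frac12\|\cdot\|^2$ are $1$-strongly convex, and $\mu F_\rho=\mu Q+\hat h-\hat g$. The proximal steps say that
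$$
z^k-\mu S^k\in\partial\hat h(x^{k+1}),\qquad z^k\in\partial\hat g(y^k).
$$
Strong convexity and the $L$-smoothness of $Q$ therefore give
$$
\begin{aligned}
(\mu Q+\hat h)(x^{k+1})-(\mu Q+\hat h)(x^k)&\le\langle z^k-\mu e^k,d^k\rangle-\tfrac{1-\mu L}{2}\|d^k\|^2,\\
\hat g(y^k)-\hat g(y^{k+1})&\le-\langle z^k,q^k\rangle-\tfrac12\|q^k\|^2 .
\end{aligned}
$$
Add these and sum over $k$. The left side telescopes to
$$
\mu F_\rho(x^K)-\mu F_\rho(x^0)+\hat g(y^0)-\hat g(0)\ \ge\ -\mu D,
$$
where we used $F_\rho\ge F^*$ and $\hat g(y^0)-\hat g(0)\ge\frac12\|y^0\|^2-\mu G\|y^0\|\ge-\frac12\mu^2G^2$.

On the right side, $d^k-q^k$ is the increment of $x^k-y^k$, so we sum by parts. The boundary terms vanish because $z^0=0$ and $x^K=y^K$. Thus
$$
\begin{aligned}
\sum\langle z^k,d^k-q^k\rangle&=-\sum\langle z^{k+1}-z^k,\ x^{k+1}-y^{k+1}\rangle\\
&=-\beta\sum\langle r^k,r^k-q^k\rangle\ \le\ \frac\beta2\sum\big(\|q^k\|^2-\|r^k\|^2\big).
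\end{aligned}
$$
Since $\beta\le1$, the total coefficient of $\|q^k\|^2$ is nonpositive. Dropping these terms leaves
$$
-\mu D\le-\mu\sum\langle e^k,d^k\rangle-\frac{1-\mu L}{2}\sum\|d^k\|^2-\frac\beta2\sum\|r^k\|^2. \qquad\square
$$

**Lemma A.2.** *Under the assumptions of Lemma 3.1, $\|e\|_K\le\nu+\kappa\|d\|_K$.*

*Proof.* Define a linear map $T$ on sequences by $(Ta)^k:=\sum_{j=0}^k(1-\alpha)^{k-j}a^j$. Then $v=Ta$ satisfies $v=(1-\alpha)v_-+a$, where $v_-:=(0,v^0,\dots,v^{K-2})$ and $\|v_-\|_K\le\|v\|_K$. The triangle inequality gives
$$
\|Ta\|_K\le\|a\|_K/\alpha . \tag{A.1}
$$
If $a$ is a martingale difference sequence, then $a$ is orthogonal to $v_-$. Pythagoras' theorem then gives $\|v\|_K^2\le(1-\alpha)\|v\|_K^2+\|a\|_K^2$, that is,
$$
\|Ta\|_K\le\|a\|_K/\sqrt\alpha . \tag{A.2}
$$

Let $\zeta_k(x):=\nabla\mathbf f(x,\xi^k)-\nabla f(x)$. Subtracting $\nabla f(x^k)$ from (3.2) shows that $e^k=(1-\alpha)e^{k-1}+p^k+t^k$ for $k\ge1$, where
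$$
p^k:=\alpha\zeta_k(x^k),\qquad
t^k:=(1-\alpha)\begin{cases}\nabla f(x^{k-1})-\nabla f(x^k)&\text{(MoSSP-P)},\\ \zeta_k(x^k)-\zeta_k(x^{k-1})&\text{(MoSSP-R)}.\end{cases}
$$
With $p^0:=e^0$ and $t^0:=0$, this reads $e=Tp+Tt$.

The points $x^{k-1}$ and $x^k$ are determined before $\xi^k$ is drawn. Hence $p$ is a martingale difference sequence, and $\|p\|_K^2\le\sigma^2/(b_0K)+\alpha^2\sigma^2$. By (A.2), $\|Tp\|_K\le\nu$.

For both methods, $\mathbb E\|t^k\|^2\le L_f^2\,\mathbb E\|d^{k-1}\|^2$. For MoSSP-P this is the smoothness of $f$. For MoSSP-R it follows from Assumption 2.4, since a conditional variance is at most the conditional second moment. Thus $\|t\|_K\le L_f\|d\|_K$.

For MoSSP-P, apply (A.1) to $t$. For MoSSP-R, $t$ is a martingale difference sequence, so apply (A.2). In either case $\|Tt\|_K\le\kappa\|d\|_K$. $\square$

### A.2. Proof of Lemma 3.1

Take expectations in Lemma A.1 and divide by $K$. By the Cauchy–Schwarz inequality and Lemma A.2,
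$$
(1-\mu L)\|d\|_K^2+\beta\|r\|_K^2\le\frac{2\mu D}{K}+2\mu\big(\nu+\kappa\|d\|_K\big)\|d\|_K .
$$
Condition (3.4) says that $1-\mu L-2\mu\kappa\ge\frac14$. Completing the square gives
$$
\big(\tfrac12\|d\|_K-2\mu\nu\big)^2+\beta\|r\|_K^2\le\mu^2\eta^2 .
$$
Hence $\|r\|_K\le\mu\eta/\sqrt\beta$, which is the second claim. Since $2\nu\le\eta$, we also get $\|d\|_K\le4\mu\eta$.

By (3.3), $u^{k+1}=\nabla Q(x^{k+1})-\nabla Q(x^k)-e^k-r^k/\mu$. Lemma A.2 and (3.4) now give the first claim:
$$
(\mathbb E\|\bar u\|^2)^{1/2}\le(L+\kappa)\|d\|_K+\nu+\frac{\|r\|_K}{\mu}\le3\eta+\frac\eta2+\frac{\eta}{\sqrt\beta}\le\frac{5\eta}{\sqrt\beta}.
$$

Finally, the inclusion in (3.3) and Assumption 2.1 imply $\rho\|\nabla c(\bar x)c(\bar x)\|\le\|\bar u\|+3G$. Taking $L^2$ norms gives the third claim. $\square$

### A.3. Proofs of Theorems 3.1 and 3.2 and Corollary 3.1

In every case $\rho\ge\rho_0$, so $L\le\rho\bar L$ and $\mu L\le\rho_0\mu_0\le\frac14$. Moreover,
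$$
\mu\kappa=\frac{L_f}{\alpha_0\bar L}\le\frac14\quad\text{(MoSSP-P)},\qquad
\mu\kappa=\frac{L_f}{4\sqrt{\alpha_0}\,\bar L}\le\frac14\quad\text{(MoSSP-R)}.
$$
Thus (3.4) holds. Since $\mu$ and $1/\rho$ are bounded, Lemma 3.1 yields
$$
\mathcal R_K=\mathcal O\Big(\frac{1+\rho\|c(x^0)\|^2}{\mu K}+\alpha+\frac1{\alpha b_0K}+\frac1{\rho^2}\Big).
$$
All four terms are $\mathcal O(K^{-1/2})$ in Theorem 3.1 and $\mathcal O(K^{-2/3})$ in Theorem 3.2. In Corollary 3.1 we use $\|c(x^0)\|\le C$, and all four terms are $\mathcal O(K^{-2/5})$ for MoSSP-P and $\mathcal O(K^{-1/2})$ for MoSSP-R.

Under Assumption 2.3, we also have $\mathbb E\|c(\bar x)\|^2\le\mathcal R_K/\delta^2$. A run uses at most $b_0+2K=\mathcal O(K)$ oracle calls. Choosing $K$ so that these bounds are at most $\varepsilon^2$ gives the stated complexities. $\square$
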